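# Implicit Regularization in High-Order Tensor Factorization: A Sharp Threshold Between Low Rank and Memorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a tensor factorization initialized near zero is believed to favor low tensor rank. The evidence comes from tensors of small order, whereas in prediction tasks the order is the number of input variables. We ask what is learned when the order is large. For order $N$, width $R$ and Gaussian initialization of scale $\alpha$, the answer depends on how the number of variables on which two training inputs agree compares with
$$s_*=\frac{\pi\sqrt{N\log R}}{2\log(1/\alpha)} .$$
Below this critical overlap, gradient flow on a wide factorization learns a lookup table: it fits all $m$ examples, predicts nearly zero elsewhere, and reaches tensor rank at least $m$. For polynomial alphabet size and any polynomially small initialization, it therefore fails to learn even the constant function from $\exp(N/\log^3N)$ random examples, however long it runs. When few input values are shared between examples, we also show that the learned rank is the number of clusters formed by the inputs at overlap $s_*$, whatever the labels. The constant $\pi/2$ is thus sharp.

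## 1 Introduction

An overparameterized model can fit its training set in many ways, and whether it generalizes depends on which fit the optimizer selects. Factorized models are among the few for which this selection can be analyzed. In matrix factorization, gradient descent from small initialization tends to select low rank (Arora et al., 2019; Li et al., 2021).

Razin, Maman & Cohen (2021) carried this picture over to *tensor factorization*, which is a neural network with product units. They proposed an account of generalization with two parts. First, near-zero initialization makes components grow one at a time, which favors low tensor rank. Second, natural data can be fit with low tensor rank, while random data cannot.

The two parts were examined in different regimes. The first was proven for the initial phase of training, with the order fixed and initialization vanishing, and was tested at orders three and four. The second was tested at order $784$, with the rank capped explicitly and, for numerical stability, with weights initialized near *one*. This leaves a question: **at high order, does near-zero initialization find a low rank fit when one exists?**

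We show that it can fail as badly as possible, and we locate the point at which it starts to succeed. A set of $m$ observations always has a completion of rank at most $m$, namely the *lookup table* that holds zero in every unobserved entry. If no two training inputs overlap in more than $(1-\epsilon)s_*$ variables, gradient flow on a wide factorization essentially returns this table. It does so even if the data has a unique rank one completion, and even at polynomial width.

On the other side of the threshold, a component that has fit one example goes on to fit each neighbor overlapping it in more than $(1+\epsilon)s_*$ variables, before any other component can. For well clustered inputs with few shared values, exactly one component grows per cluster. On random data, a relative change of $o(1)$ in $\log(1/\alpha)$ can thus take the learned rank from $m$ to one.

Both results concern unmodified gradient flow from Gaussian initialization and cover the whole trajectory. Both hold simultaneously for all labelings, so in these regimes the learned rank does not distinguish true labels from shuffled ones.

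Section 2 sets up the model and explains the critical overlap. Sections 3 and 4 treat its two sides. Section 5 discusses related work and Section 6 concludes. Complete proofs are in Appendix A.

## 2 High-Order Tensor Factorization

An input is a tuple $I=(i_1,\dots,i_N)\in[d]^N$. We identify it with its set of *features* $\{(n,i_n)\}_{n=1}^N$. The *overlap* of two inputs is $|I\cap J|$, and their Hamming distance is $\operatorname{dist}(I,J)=N-|I\cap J|$.

A (CP) tensor factorization with $R$ components has a weight $w_{r,v}$ for each component $r$ and feature $v$. Its *end tensor* $W$ has entries
$$W_I=\sum_{r=1}^R W_{r,I},\qquad W_{r,I}=\prod_{v\in I}w_{r,v}.$$
Given a set $\Omega$ of $m$ *examples* with labels $y_I$, the loss is $L=\sum_{I\in\Omega}\ell(W_I-y_I)$. Here $\ell$ is the Huber loss with a fixed transition point $\delta\in(0,\infty]$, and $\delta=\infty$ gives $\ell(z)=z^2/2$. Dividing $L$ by $m$ would only rescale time. Gradient flow reads
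$$\dot w_{r,v}=\sum_{I\in\Omega,\,I\ni v}\rho_I\,\partial_vW_{r,I},\qquad \rho_I:=-\ell'(W_I-y_I),\tag{1}$$
where $\partial_v$ denotes differentiation by $w_{r,v}$. It starts from $w_{r,v}(0)=\alpha a_{r,v}$, with $a_{r,v}$ independent standard Gaussians.

We let $N\to\infty$ and allow $d,m,R,\alpha,\Omega$ to depend on $N$. "With high probability" means with probability tending to one. Two assumptions are in force throughout.

**Assumption 1.** $1/B\le|y_I|\le B$ for all $I\in\Omega$, where $B\ge1$ is fixed.

**Assumption 2.** $\alpha\le(N+d)^{-2}$, $R\le\alpha^{-N/40}$ and $d\le2^N$.

Non-zero labels are also assumed in Theorem 2 of Razin et al. (2021). Assumption 2 makes the initialization near zero in a strong sense: with high probability, the Frobenius norms of all components sum to at most $\alpha^{N/4}$.

### 2.1 The Critical Overlap

The following identity records how each example affects each weight. Summing it over the features of one mode recovers the balancedness law of Razin et al. (2021, Lemma 1).

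**Lemma 1.** *Let $\lambda_{r,I}(t):=2\int_0^t\rho_IW_{r,I}\,dt'$. Then*
$$w_{r,v}(t)^2=w_{r,v}(0)^2+\sum_{I\in\Omega,\,I\ni v}\lambda_{r,I}(t).$$

*Proof.* Multiply (1) by $2w_{r,v}$ and integrate. ∎

**Definition 1.** The *critical overlap* is $s_*:=\frac{\pi}{2}\sqrt{N\log R}\,/\log(1/\alpha)$.

Here is an informal explanation. The time component $r$ needs in order to fit an example $J$ is roughly inversely proportional to $|W_{r,J}|$. At initialization, $\log|W_{r,J}|$ is a sum of $N$ independent terms of variance $\pi^2/8$. The best of $R$ components therefore leads a typical one by about $\frac\pi2\sqrt{N\log R}$.

A component that has already fit $I$ has a different advantage. Its weights on $I$ have grown from order $\alpha$ to order one, which adds about $|I\cap J|\log(1/\alpha)$ to $\log|W_{r,J}|$. The two advantages are equal when $|I\cap J|=s_*$.

## 3 Implicit Memorization

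Our first result says that below the critical overlap no component is reused.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there are $C,c>0$ for which the following holds. Suppose that*
$$C\log(mN)\le\log R\le cN^2/\log(mN),$$
*and that all distinct $I,J\in\Omega$ satisfy*
$$|I\cap J|\le\min\{(1-\epsilon)s_*,\ cN/\log(1/\alpha)\}.$$
*Then with high probability, for every labeling:*

1. *Gradient flow converges to a point of zero loss.*
2. *For all $t\ge0$ and $J\notin\Omega$, we have $|W_J(t)|\le\alpha^{\operatorname{dist}(J,\Omega)/3}$.*
3. *The limiting end tensor is at Frobenius distance at least $1/(2B)$ from every tensor of rank less than $m$.*

*Proof sketch (for proof see Subappendix A.3).* Call a component live for an example if its initial value there is large enough to compete. With high probability every example has live components of both signs. Moreover, no live component can compete for a second example, even after its weights on the first have grown. A continuity argument shows that live components fit their examples while all other weights barely move. ∎

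When $\log R=o(N)$, the hypotheses reduce to $R\ge(mN)^C$ and overlaps at most $(1-\epsilon)s_*$. Training is far from lazy in this case, since some weights travel from nearly zero to magnitude $1-o(1)$.

**Corollary 1.** *Suppose $d\ge N$, $\alpha\ge N^{-O(1)}$, $m\le\exp(N/\log^3N)$ and $R\ge(mN)^C$, with $C$ an absolute constant. Draw $m$ inputs independently and uniformly, and label them by any ground truth tensor whose entries have magnitudes in $[1/B,B]$. With high probability the conclusions of Theorem 1 hold, and at all times the mean squared error on unobserved entries is $1+o(1)$ times that of the zero predictor.*

*Proof sketch (for proof see Subappendix A.4).* All overlaps are $O(\log(mN))$, far below $s_*$. ∎

The ground truth may be the all-ones tensor. Gaussian elimination recovers a rank one tensor with non-zero entries from $O((dN)^2\log d)$ uniform samples with probability at least $2/3$ (Gomez-Leos & López, 2024, Theorem 1.5). So for $d=N$ and $m=N^5$ the problem is statistically and computationally easy, yet gradient flow memorizes.

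For $\alpha\le d^{-40}$, the corollary also covers the width $R=d^{N-1}$, which Razin et al. use to leave the rank unconstrained.

## 4 Implicit Clustering

We now allow overlaps above the threshold.

**Definition 2.** A partition $\Omega=\Omega_1\cup\dots\cup\Omega_q$ is an *$\epsilon$-clustering* if for every $j$:

- the graph on $\Omega_j$ that joins $I$ and $J$ when $|I\cap J|\ge(1+\epsilon)s_*$ is connected; and
- $\sum_{I\in\Omega_j}|I\cap J|\le(1-\epsilon)s_*$ for every $J\in\Omega\setminus\Omega_j$.

A feature of an example is *shared* if it also belongs to another example, and *private* otherwise.

**Theorem 2.** *Fix $\epsilon\in(0,1)$. Suppose that $\Omega$ has an $\epsilon$-clustering with $q$ parts, that each example has at most $k$ shared features, and that*
$$\log(mN)=o(\log R),\qquad m^2\log^3R=o(N),\qquad m^{3/2}k\log R=o(N).\tag{2}$$
*Then with high probability, for every labeling:*

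1. *Gradient flow converges to a point of zero loss.*
2. *Apart from $q$ components, one per cluster, all weights stay within a factor of two of their initial values forever.*
3. *The limiting end tensor is within Frobenius distance $\alpha^{N/4}$ of a tensor of rank $q$, and at distance at least $1/(2B)$ from every tensor of smaller rank.*

*Proof sketch (for proof see Subappendix A.5).* Each cluster has a leading component that is well ahead of the others. By Lemma 1, its relevant weights are governed by one scalar per example. We show that these scalars reach order one successively along the graph of the cluster, changing sign if needed. The cluster's residuals then decay before other components can respond. ∎

There is no lower bound on $\alpha$ in Theorem 2. Once $s_*\le1/2$, the clusters are simply the connected components of the graph joining examples that share a feature. In particular, for connected observations satisfying (2), sufficiently small initialization yields a rank one solution up to the stated error.

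Together the two theorems give a sharp transition on random data.

**Corollary 2.** *Draw $m$ inputs independently and uniformly. Assume the first two conditions in (2), as well as $m^{5/2}\log R=o(d)$ and $d\log(mN)=o(N)$. Let $\tau:=\frac\pi2d\sqrt{(\log R)/N}$ and fix $\epsilon\in(0,1)$.*

- *If $\log(1/\alpha)\le(1-\epsilon)\tau$, the conclusions of Theorem 1 hold with high probability.*
- *If $\log(1/\alpha)\ge(1+\epsilon)\tau$, those of Theorem 2 hold with high probability, with $q=1$.*

*Proof sketch (for proof see Subappendix A.6).* All overlaps are $(1+o(1))N/d$. ∎

For example, take $d\approx N^{3/4}$, $m\approx N^{1/5}$ and $\log R\approx N^{1/10}$. The learned rank drops from $m$ to one at $\log(1/\alpha)=(\frac\pi2+o(1))N^{3/10}$.

## 5 Related Work

Beyond Razin et al. (2021), low rank bias has been established for a modified gradient flow on orthogonally decomposable tensors (Ge et al., 2021) and for tubal factorizations (Karnik et al., 2024). Wang et al. (2020) proved that lazy training needs large width to approximate a rank one tensor. The failure in Theorem 1 occurs outside the lazy regime. In diagonal models, greater depth relaxes the smallness of initialization needed for a sparsity bias (Gissin et al., 2020; Woodworth et al., 2020). In contrast, we find that at high order no polynomially small scale need suffice.

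The closest work is that of Yarotsky, Golikov & Gusev (2026). For a fully observed diagonal target of fixed order, they prove that gradient flow from vanishing initialization greedily matches components to diagonal entries according to blow-up times. The view of learning as a race between component–entry pairs appears there, as does the turning motion of pairs that start with the wrong sign. Their diagonal entries share no features, and the matching recovers the true rank. Our examples do share features. The questions here are when a component is reused and what it then predicts on unobserved entries.

Bai, Zhao & Zhang (2024) identified connectivity of the observations as a driver of low rank bias in matrix completion. Theorem 2 gives a quantitative form of this principle at high order, in which only overlaps above $s_*$ count as connections.

Furman et al. (2026) relate the difficulty of learning tree tensor networks to highly degenerate saddles, and deduce hardness for polynomially many steps from statistical query bounds. Corollary 1 is of a different kind: it holds for exact gradients and unlimited time. Finally, the comparison of extremes behind $s_*$ is that of the random energy model (Derrida, 1980).

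## 6 Conclusion

At high order, near-zero initialization and the existence of a low rank fit do not together imply generalization. In the regimes we analyzed, the learned rank is determined by the overlaps between inputs, through a sharp threshold.

Our results are asymptotic, and apart from $\pi/2$ their constants are not optimized. They do not cover zero labels, or binary images, where overlaps are large and almost all features are shared. In that setting the labels constrain what a single component can fit, and determining the learned rank remains open.

## References

- S. Arora, N. Cohen, W. Hu, Y. Luo. Implicit regularization in deep matrix factorization. NeurIPS, 2019.
- Z. Bai, J. Zhao, Y. Zhang. Connectivity shapes implicit regularization in matrix factorization models for matrix completion. NeurIPS, 2024.
- A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
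- B. Derrida. Random-energy model: limit of a family of disordered models. Phys. Rev. Lett. 45, 1980.
- Z. Furman, S. Wäldchen, Y. Bei, L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057, 2026.
- R. Ge, Y. Ren, X. Wang, M. Zhou. Understanding deflation process in over-parametrized tensor decomposition. NeurIPS, 2021.
- D. Gissin, S. Shalev-Shwartz, A. Daniely. The implicit bias of depth: how incremental learning drives generalization. ICLR, 2020.
- A. Gomez-Leos, O. López. Simple and nearly-optimal sampling for rank-1 tensor completion via Gauss-Jordan. arXiv:2408.05431, 2024.
- T. E. Harris. A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc. 56, 1960.
- S. Karnik, A. Veselovska, M. Iwen, F. Krahmer. Implicit regularization for tubal tensor factorizations via gradient descent. arXiv:2410.16247, 2024.
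- B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist. 28, 2000.
- Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.
- N. Razin, A. Maman, N. Cohen. Implicit regularization in tensor factorization. ICML, 2021.
- X. Wang, C. Wu, J. D. Lee, T. Ma, R. Ge. Beyond lazy training for over-parameterized tensor decomposition. NeurIPS, 2020.
- B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.
- D. Yarotsky, E. Golikov, Y. Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484, 2026.

## Appendix A: Deferred Proofs

### A.1 Notations

All inequalities are claimed for sufficiently large $N$. Implied constants may depend on $B,\delta,\epsilon$.

Let $\sigma_I:=\operatorname{sign}y_I$, $c_0:=\min\{1,\delta/(2B)\}$ and $c_*:=c_0/(4B)$. We use three properties of the loss:

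- $\ell'(z)^2=\min\{2\ell(z),\delta^2\}$.
- $c_0|z|\le|\ell'(z)|\le|z|$ when $|z|\le2B$.
- $\sigma_I\rho_I\ge c_*$ when $\sigma_IW_I\le\frac34|y_I|$.

Let $A:=2\sqrt{\log(RNd)}$. By Assumption 2, $A^2\le N\log(1/\alpha)$, and hence $\alpha A\le\alpha^{2/3}$. With high probability all $|a_{r,v}|\le A$. This event is assumed whenever we analyze a trajectory.

For independent standard Gaussians $g_i$, put
$$\mu:=\mathbb E\log|g_1|\in(-1,0),\qquad X_n:=\sum_{i\le n}(\log|g_i|-\mu),\qquad F(x):=\Pr(X_N\ge x).$$

### A.2 Useful Lemmas

**Lemma 2.** *Let $n\le N$.*

*(a) For $x\ge0$, $\Pr(X_n\ge x)\le\exp(-4x^2/(\pi^2N))$.*

*(b) For $0\le x\le N$, $\Pr(X_n\le-x)\le\exp(-c'x^2/N)$, with $c'>0$ absolute.*

*(c) For each $\epsilon\in(0,1)$ there is $c_1\in(0,1]$ such that, if $\kappa\to\infty$ and $\kappa\le c_1N$, then*
$$F\big((1-\tfrac\epsilon4)\tfrac\pi2\sqrt{N\kappa}\big)\ge e^{-(1-\epsilon/4)\kappa}.$$

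*Proof.* For $u>-1$ we have $\mathbb E|g_1|^u=2^{u/2}\Gamma(\frac{u+1}2)/\sqrt\pi$. The second derivative of its logarithm is $\sum_{j\ge0}(u+1+2j)^{-2}$. This equals $\pi^2/8$ at zero, is smaller for $u>0$, and is bounded on $[-\frac12,0]$. Chernoff's bound gives (a) and (b).

The moderate deviation theorem (Dembo & Zeitouni, 1998, Theorem 3.7.1) gives $\log F(x)=-(1+o(1))\,4x^2/(\pi^2N)$ for $\sqrt N\ll x\ll N$. This proves the inequality in (c) when $\kappa=o(N)$. If no $c_1$ worked, we could choose violations at increasing orders $N_j$ with $j\le\kappa\le N_j/j$, a contradiction. ∎

**Lemma 3.** *Let $g$ be a standard Gaussian vector in $\mathbb R^n$, let $E$ be a Borel set, and let $u\in[0,\frac12]$ and $t>0$. Then*
$$\Pr(e^ug\in E)\le\exp\big(4u(\sqrt{nt}+t)+2u^2n\big)\Pr(g\in E)+e^{-t}.$$

*Proof.* For $D=n+2\sqrt{nt}+2t$ we have $\Pr(\|g\|^2>D)\le e^{-t}$ (Laurent & Massart, 2000, Lemma 1). Comparing the Gaussian density at $x$ and at $e^ux$ gives
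$$\Pr(e^ug\in E,\ \|g\|^2\le D)\le e^{(e^{2u}-1)D/2-nu}\Pr(g\in E).$$
Since $e^{2u}-1\le2u+4u^2$, the exponent is at most $2u(D-n)+2u^2n$. ∎

The *hybrid* $I*J$ is the input that takes its first $\lfloor N/2\rfloor$ variables from $I$ and the rest from $J$.

**Lemma 4.** *Let $I_1,\dots,I_q$ have pairwise overlaps below $\lfloor N/2\rfloor$. Suppose $|W_{I_i}|\ge1/B$ for all $i$, and $|W_{I_i*I_j}|\le1/(2Bq)$ for $i\ne j$. Then $W$ is at Frobenius distance at least $1/(2B)$ from every tensor of rank less than $q$.*

*Proof.* The $q^2$ hybrids are distinct. The matrix $(W_{I_i*I_j})_{i,j}$ has smallest singular value at least $1/(2B)$. The corresponding matrix of a tensor of rank less than $q$ is singular. ∎

### A.3 Proof of Theorem 1

#### A.3.1 Stage I: Initialization

Set
$$\kappa:=\min\{\log R,c_1N\},\qquad h:=\tfrac\pi2\sqrt{N\kappa},\qquad\Lambda:=\big(1+\tfrac{\log R}N\big)\log(mN).$$
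The hypotheses give $\log(mN)\le\sqrt{c/C}\,N$. Thus $\Lambda\le2\kappa/C$ if $\log R\le c_1N$, and $\Lambda\le(\sqrt{c/C}+c)N$ otherwise. Choose $C$ large and $c\le1/8$ small enough that
$$\Lambda\le\epsilon^2\kappa/400,\qquad |I\cap J|\log(1/\alpha)\le(1-\epsilon)h\quad\text{for distinct }I,J\in\Omega.$$
In particular $m\le R$, and all overlaps are $o(N)$.

Define $x$ by $F(x)=4\log(mN)/R$. Then $F(x)\le e^{\Lambda}/R\le e^{\Lambda-\kappa}$, so Lemma 2(c) gives $x\ge(1-\epsilon/4)h$. Put
$$\theta:=\alpha^Ne^{N\mu+x},\qquad K:=mN^6A^2,\qquad b_{r,v}:=\alpha\max\{|a_{r,v}|,N^{-2}\}.$$
As $A^2\le N^2$, we have $\log K\le8\log(mN)$.

Call a pair $(r,I)\in[R]\times\Omega$ *live* if $\prod_{v\in I}b_{r,v}>\theta/K$, and *idle* otherwise. We claim that with high probability:

**(E1)** For each $I\in\Omega$ and each sign $\sigma$, some $r$ has $\sigma W_{r,I}(0)\ge\theta$.

**(E2)** If $(r,I)$ is live and $J\in\Omega\setminus\{I\}$, then $2^{|I\cap J|}\prod_{v\in J\setminus I}b_{r,v}\le\theta/K$.

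Signs are independent of magnitudes, so (E1) fails with probability at most $2m(1-F(x)/2)^R\le2m/(mN)^2$.

For (E2), condition at most $N$ Gaussians on all having magnitude at least $N^{-2}$. This event has probability at least $1/2$. Under it the magnitudes remain independent, and each stochastically dominates $\max\{|g_1|,N^{-2}\}$. Hence an upper tail probability for a product of the $b_{r,v}$ is at most twice that for the corresponding product of the $\alpha|a_{r,v}|$.

Lemma 3, with $n=N$, $u=(\log K)/N$ and $t=\log R$, now gives
$$\Pr\big((r,I)\text{ is live}\big)\le2F(x-\log K)\le2\big(e^{48\Lambda}F(x)+1/R\big)\le2e^{50\Lambda}/R .$$
The inequality in (E2) involves only features outside $I$, so it is independent of $(r,I)$ being live. Write $s=|I\cap J|$. By Lemma 2(a), the inequality fails with probability at most
$$2\Pr\big(X_{N-s}>x-\log K-s(\log\tfrac2\alpha-\mu)\big)\le2\Pr(X_{N-s}\ge\epsilon h/2)\le2e^{-\epsilon^2\kappa/4}.$$
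A union bound over $r,I,J$ gives $4e^{52\Lambda-\epsilon^2\kappa/4}\to0$, which proves the claim.

Since all $b_{r,v}\le2$, (E2) implies that each component is live for at most one example.

#### A.3.2 Stage II: Trajectory

Fix a labeling, and define
$$M:=\alpha^{-N/40},\qquad T:=\frac{\alpha^2A^2}\theta,\qquad f:=\frac{3N^2\theta}{\alpha K}=\frac{3\alpha}{mN^4T},\qquad\eta:=\frac\alpha{2N^3}.$$
By (E1), $\theta\le(\alpha A)^N$. Hence $T\ge(\alpha A)^{2-N}\ge M^{20}$ and $f\le1/T\le M^{-20}$. Each of $R$, $m$ and $2BN2^N$ is at most $M$.

Let $\bar b_{r,v}:=2$ if $r$ is live for an example containing $v$, and $\bar b_{r,v}:=(1+1/N)b_{r,v}$ otherwise. Let $t^*$ be the first time at which one of the following inequalities fails:
$$|w_{r,v}|<\bar b_{r,v}\ \ \forall r,v,\qquad|W_I-y_I|<2B\ \ \forall I\in\Omega,\qquad\int_0^t\|\rho\|_\infty\,dt'<3BT.\tag{3}$$
They hold at $t=0$. We work on $[0,t^*)$ and improve each of them, which shows that $t^*=\infty$.

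**Step 1: idle pairs have little effect.** For an idle pair $(r,J)$ we have $\prod_{v\in J}\bar b_{r,v}\le3\theta/K$. This follows from (E2) if $r$ is live for some example, and from the definition otherwise. As $\bar b_{r,v}\ge\alpha N^{-2}$, both $|W_{r,J}|$ and $|\partial_vW_{r,J}|$ are at most $f$.

Let $\varphi_{r,v}$ be the contribution of idle pairs to (1). Then
$$|\varphi_{r,v}|\le mf\|\rho\|_\infty\le2Bmf,\qquad\int|\varphi_{r,v}|\,dt\le3BTmf\le\eta.\tag{4}$$
If $r$ is not live for an example containing $v$, then $\dot w_{r,v}=\varphi_{r,v}$, so $|w_{r,v}|\le(1+\frac1{2N})b_{r,v}$. This improves the first bound in (3) for such weights.

**Step 2: every example is half fit by time $T$.** Fix $I\in\Omega$. Write $y=|y_I|$ and $\varrho=\sigma_I\rho_I$. For $r$ live for $I$ write $p_r=\sigma_IW_{r,I}$, and let $S=\sum_rp_r$ be the sum over these $r$. Then $|\sigma_IW_I-S|\le Mf$, and $\dot w_{r,v}=\varrho\,\partial_vp_r+\varphi_{r,v}$ for $v\in I$. By (4),
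$$|\dot S-\varrho G|\le RN2^N\cdot2Bmf\le M^3f,\qquad G:=\sum_{r}\sum_{v\in I}(\partial_vp_r)^2.$$

If $S\ge y/2$, then some $p_r\ge1/(2BM)$. Weights are bounded by two, so this $r$ satisfies
$$|\partial_vp_r|\ge1/(4BM)\quad\text{for all }v\in I,\tag{5}$$
and $G\ge(4BM)^{-2}$. Two barriers follow.

- At $S=y/2$ we have $\varrho\ge c_*$, so $\dot S>0$. Once $S$ reaches $y/2$, it never drops below it.
- At $S=y+M^6f$ we have $\varrho\le-c_0M^6f/2$, so $\dot S<0$.

By the second barrier, at all times
$$S\le y+M^6f,\qquad\varrho\ge-2M^6f.\tag{6}$$

By (E1), some live $r$ has $p_r(0)\ge\theta$. Put $\zeta_v:=w_{r,v}/w_{r,v}(0)$ for $v\in I$, and $\zeta:=\min_v\zeta_v$. When $S\le y/2$ and $\zeta\ge1$, we have $|\partial_vp_r|\ge\theta/(\alpha A)=\alpha A/T$. Then (4) gives $|\varphi_{r,v}|\le\frac{c_*}2|\partial_vp_r|$, and so
$$\dot\zeta_v\ge\frac{c_*}2\,\frac{p_r(0)}{w_{r,v}(0)^2}\,\zeta^{N-1}\ge\frac{c_*}{2T}\,\zeta^{N-1}.$$
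Thus $\zeta\ge1$ persists while $S\le y/2$. If $S$ stayed below $y/2$, then $\zeta$ would blow up by time $2T/(c_*(N-2))<T$. Hence $S\ge y/2$ throughout $[T,t^*)$.

**Step 3: residuals are integrable.** At a time $t\ge T$, apply (5) to an example with the largest $|\rho_I|$. By (4), some weight has speed at least $\|\rho\|_\infty/(8BM)$. Since $L\le m\|\rho\|_\infty^2/c_0^2$,
$$-\dot L\ge\frac{\|\rho\|_\infty^2}{(8BM)^2}\ge\frac{c_0\|\rho\|_\infty\sqrt{L/m}}{(8BM)^2}.$$
Dividing by $\sqrt L$, integrating, and using $L=O(m)$ gives $\int_T^{t^*}\|\rho\|_\infty\,dt=O(mM^2)\le M^4$. The integral in (3) is therefore at most $2BT+M^4\le2.5BT$. Together with (6), we also get
$$\int\max\{-\varrho,0\}\,dt\le2M^6fT+M^4\le3M^6.\tag{7}$$

**Step 4: live components stay bounded.** Let $r$ be live for $I$, and let $u,v\in I$. The derivative of $w_{r,u}^2-w_{r,v}^2$ is $2w_{r,u}\varphi_{r,u}-2w_{r,v}\varphi_{r,v}$. Hence $|w_{r,u}^2-w_{r,v}^2|\le\alpha^{4/3}+8\eta\le\alpha$.

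Put $p_0:=\alpha^{N/4}=M^{-10}$ and $\nu_r:=\max\{\alpha^{1/4},\min_{v\in I}|w_{r,v}|\}$. Since $\alpha\le\nu_r^2/N$,
$$\nu_r^N\le\max\{p_0,|p_r|\},\qquad w_{r,v}^2\le(1+\tfrac1N)\nu_r^2\quad\text{for }v\in I.\tag{8}$$

While $|p_r|\le p_0$, this gives $|\partial_vp_r|\le2p_0\alpha^{-1/4}$. We have $\dot p_r=\sum_{v\in I}\partial_vp_r\,(\varrho\,\partial_vp_r+\varphi_{r,v})$. By (4) and (7), the total decrease of $p_r$ during such times is at most
$$12NM^6p_0^2\alpha^{-1/2}+2N\eta p_0\alpha^{-1/4}=o(p_0).$$
Since $|p_r(0)|\le p_0/2$, it follows that $p_r\ge-p_0$ always.

With (6), this gives $-o(1)\le\sigma_IW_I\le y+o(1)$, which improves the second bound in (3). It also gives
$$\sum_{r\text{ live for }I}\nu_r^N\le S+2Rp_0\le B+1.\tag{9}$$
By (8), $|w_{r,v}|\le3/2$ for $v\in I$, which improves the first bound in (3) for the remaining weights.

Therefore $t^*=\infty$. The weights are bounded and $\|\rho\|_\infty$ is integrable. By (1) the weights converge, and the limit has $\rho=0$. This proves part 1.

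#### A.3.3 Stage III: End Tensor

Let $J\notin\Omega$, $D:=\operatorname{dist}(J,\Omega)$ and $\gamma:=2\alpha^{5/12}$. Suppose $r$ is live for $I$, and put $n=\operatorname{dist}(I,J)$. By (3) and (8),
$$|W_{r,J}|\le2\nu_r^{N-n}(2\alpha^{2/3})^n\le2\nu_r^N\gamma^n.$$
A component that is live for no example contributes at most $p_0\gamma^N$. By (9),
$$|W_J|\le(2B+3)\sum_{I\in\Omega}\gamma^{\operatorname{dist}(I,J)}.$$

Overlaps are $o(N)$, so at most one example lies within distance $N/3$ of $J$. All others are at distance at least $D':=\max\{D,N/3\}$, and $m\le M\le\alpha^{-3D'/40}$. Hence
$$|W_J|\le2(2B+3)(2\alpha^{41/120})^D\le\alpha^{D/3},$$
which is part 2.

A hybrid of two distinct examples overlaps any example in at most $N/2+o(N)$ features. By part 2, its entry has magnitude at most $\alpha^{N/9}=o(1/m)$. Lemma 4 gives part 3. ∎

### A.4 Proof of Corollary 1

For independent uniform inputs, $\Pr(|I\cap J|\ge s)\le\binom Nsd^{-s}\le1/s!$. So with high probability all overlaps are below $s=\lceil3\log(mN)\rceil$, and in particular the inputs are distinct.

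Now $s\log(1/\alpha)=O(\log(mN)\log N)$. This is $o(N)$, and it is also $o(\sqrt{N\log(mN)})$, hence $o(\sqrt{N\log R})$. Assumption 2 gives $\log R=O(N\log N)=o(N^2/\log(mN))$. Theorem 1 therefore applies with $\epsilon=1/2$. All unobserved entries stay below $\alpha^{1/3}$ in magnitude, which gives the claim on the error. ∎

### A.5 Proof of Theorem 2

#### A.5.1 Stage I: Initialization

Let $h:=\frac\pi2\sqrt{N\log R}$ and $\theta_\pm:=\alpha^Ne^{N\mu+(1\pm\epsilon/4)h}$. By (2), $\log R=o(h)$ and $h=o(N)$. Hence $\theta_+\le\alpha^N$ and $\theta_+^2\le\theta_-$.

Let $V_j$ be the set of features occurring in $\Omega_j$, and put $Z_{r,j}:=\max_{I\in\Omega_j}|W_{r,I}(0)|$. The *leader* $r_j$ is the component maximizing $Z_{r,j}$, and $\theta_j$ is the maximum.

For $J\in\Omega_j$, let $u_J$ be the private feature of $J$ that minimizes $|a_{r_j,u}|$. For $v\in V_j$ set
$$\tilde a_{j,v}^2:=a_{r_j,v}^2-\sum_{J\in\Omega_j,\,J\ni v}a_{r_j,u_J}^2 .$$
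We claim that with high probability the following hold for all $j$.

**(F1)** $|a_{r,v}|\ge R^{-3}$ for all $r$ and all $v\in V_j$.

**(F2)** $\theta_-\le\theta_j\le\theta_+$, and $Z_{r,j}\le R^{-15}\theta_j$ for $r\ne r_j$.

**(F3)** For $J\in\Omega\setminus\Omega_j$, $\ \prod_{v\in J\setminus V_j}|a_{r_j,v}|\le e^{|J\setminus V_j|\mu+\epsilon h/4}$.

**(F4)** For distinct $I,J\in\Omega_j$, $\ \prod_{v\in J\setminus I}|a_{r_j,v}|\ge e^{|J\setminus I|\mu-\epsilon h/4}$.

**(F5)** Every shared $v\in V_j$ has $\tilde a_{j,v}^2\ge a_{r_j,v}^2/2$. Every $J\in\Omega_j$ has $|a_{r_j,u_J}|\le1$ and
$$\prod_{v\in J\setminus\{u_J\}}|\tilde a_{j,v}/a_{r_j,v}|\ge R^{-3}.$$

*Proof of (F1) and (F2).* (F1) fails with probability at most $mN/R^2$. By Lemma 2(a) and (c), the bounds on the $\theta_j$ fail with probability at most $mR^{-\epsilon/2}+m\exp(-R^{\epsilon/4})$.

For the gap, let $H(z):=\Pr(Z_{r,j}\ge z)$. The variable $Z_{r,j}$ is homogeneous of degree $N$ in at most $|\Omega_j|N$ Gaussians. Lemma 3, with $u=15(\log R)/N$ and $t=2\log R$, gives
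$$H(z)\le(1+\Delta_j)H(R^{15}z)+R^{-2},\qquad\Delta_j=O\Big(|\Omega_j|\sqrt{\log^3R/N}\Big).$$
Let $Z'$ be the maximum of $R-1$ independent copies of $Z_{r,j}$. Then $R\,\mathbb EH(Z')=1$. The gap fails with probability at most
$$R\,\mathbb E[H(Z')-H(R^{15}Z')]\le\Delta_j+1/R.$$
By (2), the sum over $j$ tends to zero.

*Proof of (F3) and (F4).* The choice of $r_j$ is independent of all weights outside $V_j$. So (F3) follows from Lemma 2(a) and a union bound.

Given the other components, the event $\{r_j=r\}$ is increasing in the magnitudes $(|a_{r,v}|)_v$. Under a product measure, an increasing event and a decreasing event are negatively correlated (Harris, 1960). A decreasing event is therefore no more likely for the leader than for a fixed component. Hence (F4) follows from Lemma 2(b) and a union bound.

*Proof of (F5).* Let $\omega:=10(\log R)/N$. Each example has at least $N/2$ private features. Except with probability $Rm(1-\omega/2)^{N/2}\to0$, every pair $(r,J)$ has a private feature $u$ with $|a_{r,u}|\le\omega$.

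Substituting $z'=\sqrt{g_1^2-z^2}$ shows that for $z\ge0$,
$$\mathbb E\Big[\frac{|g_1|}{\sqrt{g_1^2-z^2}}\,\mathbf 1\{|g_1|>z\}\Big]=e^{-z^2/2}\le1.$$
Fix $(r,J)$, and let $u$ be the private feature of $J$ minimizing $|a_{r,u}|$. Consider the product of $(1-a_{r,u}^2/a_{r,v}^2)^{-1/2}$ over the other private features $v$ of $J$. Summing over the possible $u$ shows that its expectation is at most $N$. By Markov's inequality, it is at most $R^3/2$ for all pairs, except with probability $2mN/R^2$.

For shared features, we use
$$\Pr\Big(\sum_{i\le n}g_i^{-2}>t\Big)\le n\,\mathbb E\min\{1,1/(tg_1^2)\}\le2n/\sqrt t.$$
This event is decreasing, so the bound also applies to leaders. Except with probability $O(m^{3/2}k\omega)\to0$, every $j$ satisfies
$$\sum_{\text{shared }v\in V_j}m\omega^2/a_{r_j,v}^2\le1/2.$$
The ratios $\tilde a_{j,v}^2/a_{r_j,v}^2\ge1-m\omega^2/a_{r_j,v}^2$ over shared features then have product at least $1/2$, and each is at least $1/2$. This proves (F5).

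Finally, let $J\in\Omega\setminus\Omega_i$ and $s:=\sum_{I\in\Omega_i}|I\cap J|$. Then $|J\cap V_i|\le s\le(1-\epsilon)s_*$, so (F3) gives
$$2^{s+1}\prod_{v\in J\setminus V_i}|w_{r_i,v}(0)|\le\alpha^Ne^{N\mu+(1-3\epsilon/4+o(1))h}\le R^{-15}\theta_-.\tag{10}$$
In particular $|W_{r_i,J}(0)|<\theta_-$, so the leaders are distinct.

#### A.5.2 Stage II: Trajectory

Fix a labeling. In this proof, call $(r,J)$ *idle* if $J\in\Omega_j$ and $r\ne r_j$. Let $t^*$ be the first time at which one of the following fails:
$$|\lambda_{r,J}|<\alpha^2R^{-8}\ \text{ for idle }(r,J),\qquad|w_{r_j,u_J}|<1.2\ \text{ for all }j\text{ and }J\in\Omega_j.\tag{11}$$
Again we work on $[0,t^*)$ and improve both bounds.

**Step 1: one scalar per example.** Lemma 1, (F1), (F5) and (11) give
$$w_{r_j,v}^2=(1+\beta)\alpha^2\tilde a_{j,v}^2+\sum_{J\in\Omega_j,\,J\ni v}w_{r_j,u_J}^2\quad\text{for }v\in V_j,\tag{12}$$
$$w_{r,v}^2=(1+\beta)\,w_{r,v}(0)^2\quad\text{for all other weights.}\tag{13}$$
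Here $\beta$ may depend on the weight and on time, and $|\beta|\le2m/R^2\le1/(2N)$. In (12), $\beta=0$ for private $v$.

By (12), a feature lying in $n\ge1$ examples of $\Omega_j$ has $|w_{r_j,v}|\le\min\{2^n,2\sqrt m\}$. Combine this with (10), (13) and (F2). For an idle pair with $J\in\Omega_j$, we obtain
$$|W_{r,J}|\le\begin{cases}R^{-15}\theta_-&\text{if }r\text{ is a leader},\\2R^{-15}\theta_j&\text{otherwise.}\end{cases}\tag{14}$$
In particular $W_J=W_{r_j,J}+o(1)$.

Fix $J\in\Omega_j$. By (12) and (F5), the leader's weights on $J\setminus\{u_J\}$ never vanish. Let $Q_J>0$ be the product of their magnitudes. For a fixed choice of sign, $z_J:=\pm w_{r_j,u_J}$ satisfies
$$\sigma_JW_{r_j,J}=z_JQ_J,\qquad\dot z_J=\sigma_J\rho_JQ_J,\qquad Q_J\ge|z_J|^{N-1}.$$

The leader's private weights on $J$ have magnitude at most $|z_J|+o(1)$. Its shared weights contribute a factor of at most $(2\sqrt m)^k=e^{o(N)}$. Thus $|W_{r_j,J}|\le2^N$ always, and $W_J=o(1)$ when $|z_J|\le1/2$.

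It follows that $\dot z_J\ge c_*Q_J$ when $|z_J|\le1/2$. At $z_J=1.1$ the label is exceeded, so $\dot z_J<0$. Hence $z_J$ stays in $[-\alpha,1.1]$, which improves the second bound in (11). Moreover, once $z_J$ reaches $1/2$ it never drops below it.

**Step 2: the leader spreads through its cluster.** Suppose that from some time on, the leader's weights on a set $U$ of shared features of $J$ have magnitude at least $1/2$. Suppose also that
$$2^{-|U|}\prod_{v\in J\setminus U}|w_{r_j,v}(0)|\ge\theta_j.\tag{15}$$
Apply (12) to the remaining factors of $Q_J$, keeping the term $z_J^2$ in two of them. By (F5),
$$Q_J\ge\frac{\theta_j}{2\alpha R^3}\Big(1+\frac{z_J^2}{\alpha^2A^2}\Big).$$
Integrating $\dot z_J\ge c_*Q_J$, and using $A\le R$, we find that $z_J$ reaches $1/2$ within an additional time
$$\frac{2\pi\alpha^2AR^3}{c_*\theta_j}\le T_j:=\frac{\alpha^2R^5}{\theta_j}.$$

For the example attaining $\theta_j$, (15) holds with $U=\emptyset$. Next suppose that $I\in\Omega_j\setminus\{J\}$ has $z_I\ge1/2$ and $|I\cap J|\ge(1+\epsilon)s_*$. Take $U=I\cap J$. By (12), the weights on $U$ have magnitude at least $1/2$. By (F4), the left side of (15) is at least
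$$\alpha^Ne^{N\mu+(1+3\epsilon/4-o(1))h}\ge\theta_+.$$
By connectivity, $z_J\ge1/2$ for all $J\in\Omega_j$ once $t\ge mT_j$.

**Step 3: residuals are integrable.** Let $L_j$ be the part of the loss that comes from $\Omega_j$. Then $L_j\le L(0)=O(m)$. For $t\ge mT_j$, the derivatives with respect to the weights $w_{r_j,u_J}$ give
$$\|\nabla L_j\|^2\ge\sum_{J\in\Omega_j}\rho_J^2Q_J^2\ge4^{-N}\min\{2L_j,\delta^2\}\ge2\cdot5^{-N}L_j.\tag{16}$$

Clusters interact only through shared features. Let $I\in\Omega_j$, $J\in\Omega\setminus\Omega_j$ and $v\in I\cap J$. Every $r$ has $w_{r,v}^2\ge\alpha^2R^{-6}/4$. Every $r$ also has $|W_{r,I}W_{r,J}|\le2^N\theta_-$ by (14). For a leader this is because one of the two pairs is idle, and for other components it is because $\theta_+^2\le\theta_-$.

Now use $\partial_vW_{r,I}\,\partial_vW_{r,J}=W_{r,I}W_{r,J}/w_{r,v}^2$, together with $|\rho_I|\le\sqrt{2L_j}$, $|\rho_J|=O(\sqrt m)$ and $R=e^{o(N)}$. This gives
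$$|\langle\nabla L_j,\nabla(L-L_j)\rangle|\le3^N\alpha^{-2}\theta_-\sqrt{L_j}.$$
So for almost every $t\ge mT_j$,
$$\tfrac d{dt}\sqrt{L_j}\le-5^{-N}\sqrt{L_j}+3^N\alpha^{-2}\theta_-.$$
Let $\bar T:=m\alpha^2R^5/\theta_-$, which is at least every $mT_j$. The integral of $\sqrt{L_j}$ over $[mT_j,\bar T]\cap[0,t^*)$ is then at most
$$5^N\big(O(\sqrt m)+3^NmR^5\big)\le16^N.$$

After time $\bar T$, (16) holds for all clusters. The features $u_J$ are private, so the derivatives used there are also derivatives of $L$. Hence $\dot L\le-2\cdot5^{-N}L$, and the remaining integral of $\sqrt L$ is also at most $16^N$.

Since $T_j\ge\alpha^{2-N}\ge16^N$, every $J\in\Omega_j$ satisfies
$$\int|\rho_J|\,dt\le O(\sqrt m)\,mT_j+O(16^N)\le RT_j.$$
By (14), each idle pair has $|\lambda_{r,J}|\le4R^{-15}\theta_j\cdot RT_j=4\alpha^2R^{-9}$. This improves the first bound in (11), so $t^*=\infty$. The weights are bounded and the residuals are integrable, which gives part 1. Equation (13) gives part 2.

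#### A.5.3 Stage III: End Tensor

The Frobenius norms of the non-leaders sum to at most $R(2\alpha^{2/3}\sqrt d)^N\le\alpha^{N/4}$. The end tensor is thus within this distance of the sum of the $q$ leaders.

For the lower bound, choose one example from each cluster, and consider a hybrid of two distinct chosen examples. For any component, at least $\lfloor N/2\rfloor-k\ge N/3$ features of the hybrid are private to a cluster that the component does not lead. Its weights on these features have magnitude at most $2\alpha^{2/3}$. Its other weights on the hybrid have magnitude at most $1.3$, apart from at most $2k$ that are bounded by $2\sqrt m$.

The hybrid entry therefore has magnitude at most $R\,2^N(2\alpha^{2/3})^{N/3}=o(1/m)$. Lemma 4 completes part 3. ∎

### A.6 Proof of Corollary 2

Each overlap is binomial with mean $N/d\gg\log(mN)$. By Chernoff's bound, with high probability all overlaps equal $(1+o(1))N/d$. We may then take $k=2mN/d$, so (2) holds. Note also that
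$$s_*=\frac Nd\cdot\frac{\tau}{\log(1/\alpha)}.$$
In the first case, all overlaps are at most $(1-\epsilon/2)s_*$. Since $\log R=o(N)$, Theorem 1 applies. In the second case, all overlaps are at least $(1+\epsilon/2)s_*$. Then $\Omega$ is a single cluster, and Theorem 2 applies. ∎
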